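\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=22mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\title{Asymptotically optimal constructions of\\ weakly cross-intersecting set-pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How large can a weakly cross-intersecting $(a,b)$-set system be if its ground set has only $a+b+d$ points? We show that the simplest counting bound is asymptotically exact whenever $d=o(a+b)$, uniformly in $a$ and $b$. For example, when $a=b$ and $1\ll d\ll a$, the answer is $(1+o(1))\sqrt{\pi d/2}\binom{2a}{a}$. For unrestricted ground sets, we prove that there is a single constant $\gamma\in(0,1]$ such that the maximum is $(\gamma+o(1))(a+b)^{a+b}/(a^ab^b)$ however $a$ and $b$ tend to infinity.
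\end{abstract}

\section{Introduction}

Set-pair inequalities have been a basic tool of extremal combinatorics since the work of Bollob\'as~\cite{bollobas}. An \emph{$(a,b)$-set system} is a family of pairs $(A_i,B_i)$ of disjoint sets with $|A_i|=a$ and $|B_i|=b$. Bollob\'as proved that if $A_i\cap B_j\neq\emptyset$ for all $i\neq j$, then there are at most $\binom{a+b}{a}$ pairs. This is attained on $a+b$ points, so further points are of no use.

The situation changes for \emph{weakly cross-intersecting} systems, where we only ask that for $i\ne j$ at least one of $A_i\cap B_j$ and $A_j\cap B_i$ is non-empty. Write $g(a,b)$ for the largest size of such a system, where $a,b\geq 1$. Tuza~\cite{tuza} showed that
\begin{equation}\label{eq:tuza}
g(a,b)\leq \frac{(a+b)^{a+b}}{a^ab^b}.
\end{equation}
Kir\'aly, Nagy, P\'alv\"olgyi and Visontai~\cite{knpv} constructed systems of size $(2-o(1))\binom{a+b}{a}$, and asked whether $g(a,b)<2\binom{a+b}{a}$ and whether $g(a,a)=o(4^a)$. Wagner~\cite{wagner} answered the first question by finding, with an LP solver, a $(4,4)$-set system with $146$ pairs on $11$ points. He asked how this example might be generalized, and what the order of magnitude of $g(a,b)$ is.

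Our starting point is that Wagner's example is nearly perfect for its ground set. Let $g_d(a,b)$ be the largest size of a weakly cross-intersecting $(a,b)$-set system on $a+b+d$ points. Each pair $(A,B)$ accounts for $\binom dj$ sets of size $a+j$ that contain $A$ and avoid $B$, and no set is accounted for twice. Hence
\begin{equation}\label{eq:level}
g_d(a,b)\leq \min_{0\leq j\leq d}\binom{a+b+d}{a+j}\Big/\binom dj.
\end{equation}
For $a=b=4$ and $d=3$ the right-hand side is $154$, only eight more than what the computer found. This suggests the following question.

\begin{question}\label{q:main}
How much do $d$ spare points gain over $\binom{a+b}{a}$? In particular, does~\eqref{eq:level} stay nearly tight when $d$ grows together with $a$ and $b$?
\end{question}

The closest earlier work is phrased in terms of packing intervals into the Boolean lattice. Engel~\cite{engel} studied this packing problem, its fractional relaxation (whose value is the right-hand side of~\eqref{eq:level}) and its connection with set-pairs. Recently Dong and Mao~\cite{dongmao} treated the range $ad\leq b$, in which the minimum is attained at $j=0$. For $a=b$ this range is $d\leq 1$. For bounded $d$ one can also turn to the R\"odl nibble. However, an interval has $2^d$ elements, so this approach breaks down almost as soon as $d$ grows.

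Our main result answers Question~\ref{q:main} for all $d=o(a+b)$. Let $\phi_p(m)=\max_j\PP(\Bin(m,p)=j)$.

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there is $\theta>0$ such that the following holds. If $a,b\geq1$, $0\leq d\leq\theta(a+b)$ and $p=a/(a+b)$, then
$$\frac{1-\varepsilon}{\phi_p(d)}\binom{a+b}{a}\ \leq\ g_d(a,b)\ \leq\ \min_{0\leq j\leq d}\frac{\binom{a+b+d}{a+j}}{\binom dj}\ \leq\ \frac{1}{\phi_p(d)}\binom{a+b}{a}.$$
\end{theorem}

For $a=b$ the gain is thus $(1+o(1))2^d/\binom{d}{\lfloor d/2\rfloor}$. Equivalently, if $N$ and $d=o(N)$ are even, then almost all of the middle level of $\{0,1\}^N$ can be covered by disjoint $d$-dimensional subcubes centered on that level.

Taking $d$ to be a small multiple of $a+b$ shows that~\eqref{eq:tuza} has the right order of magnitude, so $g(a,a)$ is not $o(4^a)$. Our second result is that $g(a,b)$ in fact obeys an asymptotic formula, with a constant that does not depend on the ratio of $a$ to $b$.

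\begin{theorem}\label{thm:limit}
There is a constant $\gamma\in(0,1]$ such that, as $\min(a,b)\to\infty$,
$$g(a,b)=(\gamma+o(1))\frac{(a+b)^{a+b}}{a^ab^b}.$$
\end{theorem}

We do not know the value of $\gamma$. Both theorems rest on a rounding principle: if the sizes $|A_i|$ in a construction are only approximately right, then they can be made exactly right at almost no cost.

The rest of the paper is arranged as follows.
\begin{itemize}
\item In Section~\ref{sec:round} we establish the rounding principle.
\begin{itemize}
\item In~\S\ref{sub:cubes} we translate the problem to subcubes.
\item In~\S\ref{sub:lift} we show how to magnify a construction that occupies a small part of the cube.
\item In~\S\ref{sub:funnel} we use coalescing random walks to do the rounding.
\end{itemize}
\item In Section~\ref{sec:constr} we give the constructions.
\begin{itemize}
\item In~\S\ref{sub:blocks} and~\S\ref{sub:main} we prove Theorem~\ref{thm:main}.
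\item In~\S\ref{sub:limit} we prove Theorem~\ref{thm:limit} by scaling up a single good example.
\end{itemize}
\end{itemize}

\section{Rounding the sizes of set-pairs}\label{sec:round}

\subsection{Set-pairs as subcubes}\label{sub:cubes}

A \emph{pair} $P=(A,B)$ consists of two disjoint subsets of a finite ground set $\Omega$. Its \emph{weight} is $w(P)=|A|$, its \emph{length} is $\ell(P)=|A|+|B|$, and its \emph{cube} is the set of $x\in\{0,1\}^\Omega$ that equal $1$ on $A$ and $0$ on $B$. Two pairs are \emph{compatible} if their cubes meet. A \emph{packing} is a family of pairwise incompatible pairs. This is exactly the weak cross-intersection property. A packing \emph{covers} $x$ if one of its cubes contains $x$. For pairs $P,Q$ on disjoint ground sets, $PQ$ denotes their componentwise union.

Fix $0<p<1$ and write $q=1-p$, $v=pq$ and $\phi=\phi_p$. Let $\mu$ be the product measure in which each coordinate is $1$ with probability $p$. Put $\mu(P)=p^{|A|}q^{|B|}$, and $\mu(\F)=\sum_{P\in\F}\mu(P)$ for any family $\F$ of pairs. Packings satisfy $\mu(\F)\leq1$, which for $p=a/(a+b)$ is Tuza's bound. None of the constants below depend on $p$.

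\begin{lemma}\label{lem:moment}
If $\F$ is a packing on $m$ points, then $\sum_{P\in\F}\mu(P)\big(w(P)-p\ell(P)\big)^2\leq mv$.
\end{lemma}
\begin{proof}
Let $|x|$ be the number of ones in $x$. Then $\EE(|x|-pm)^2=mv$, and the conditional mean of $|x|-pm$ on the cube of $P$ is $w(P)-p\ell(P)$. Apply Jensen's inequality on each cube.
\end{proof}

We will use the local limit theorem in the following form (see e.g.~\cite{pitman}): as $mv\to\infty$, uniformly in $p$ and $j$,
\begin{equation}\label{eq:llt}
\PP(\Bin(m,p)=j)=\frac{\exp\big(-(j-pm)^2/(2mv)\big)+o(1)}{\sqrt{2\pi mv}}.
\end{equation}
Together with Chebyshev's inequality for bounded $mv$, this gives
\begin{equation}\label{eq:phi}
1/\phi(m)=\Theta\big(\sqrt{1+mv}\big)
\end{equation}
with absolute constants. Note also that $\phi(m)$ is non-increasing in $m$.

\subsection{Using the first suitable copy}\label{sub:lift}

We will twice obtain a construction that is efficient inside a set $V$ of small measure. To magnify it, we take many copies of the ground set and use the first one that lands in $V$. This is the idea behind correlated sampling, as used by Broder~\cite{broder} and Holenstein~\cite{holenstein}.

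Let $V\subseteq\{0,1\}^\Omega$ be non-empty, and take $R$ disjoint copies of $\Omega$. Suppose that the cube of $P$ is contained in $V$. A \emph{context} consists of an index $r\in\{1,\dots,R\}$ and words $y_i\in\{0,1\}^\Omega$ for $i\neq r$, such that $y_i\notin V$ for all $i<r$. The \emph{lift} of $P$ in this context is the pair that agrees with $P$ on copy $r$ and prescribes the whole word $y_i$ on each other copy $i$. Its weight is $w(P)+\sum_{i\neq r}|y_i|$, and it leaves as many points unused as $P$ does.

\begin{lemma}\label{lem:lift}
Suppose that $R\geq 1/(\eta\mu(V))$, where $0<\eta<1$.
\begin{itemize}
\item[(i)] If a lift of $P$ is compatible with a lift of $P'$, then the two lifts have the same context, and $P$ is compatible with $P'$.
\item[(ii)] For $E\subseteq V$, the probability that some copy lands in $V$ and the first such copy lands in $E$ is at least $(1-\eta)\mu(E)/\mu(V)$. In particular, the lifts of $P$ have total measure at least $(1-\eta)\mu(P)/\mu(V)$.
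\end{itemize}
\end{lemma}
\begin{proof}
Any point in the cube of a lift determines the context, since $r$ is the first copy on which the point lies in $V$. This gives (i). The probability in (ii) equals $\mu(E)\big(1-(1-\mu(V))^R\big)/\mu(V)$, and $(1-\mu(V))^R\leq e^{-1/\eta}\leq\eta$.
\end{proof}

\subsection{Funnels from coalescing random walks}\label{sub:funnel}

Suppose that the weight of a pair is too large by $i$, where $0\leq i<s$. We would like to append a pair whose weight is too small by $i$. The following definition lets us do this gradually.

An \emph{$(s,s',\varepsilon)$-funnel} consists of packings $\F_0,\dots,\F_{s-1}$ on a common ground set, all of whose pairs have the same length, and an \emph{output} $f(i,P)\in\{0,\dots,s'-1\}$ for every $i$ and $P\in\F_i$. We require that:
\begin{itemize}
\item[(F1)] if $P\in\F_i$ and $P'\in\F_j$ are compatible, then $i+w(P)-f(i,P)=j+w(P')-f(j,P')$;
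\item[(F2)] with probability at least $1-\varepsilon$, a random point is covered by all $s$ packings.
\end{itemize}

An $(s,s',\varepsilon)$-funnel $(\F_i,f)$ and an $(s',s'',\varepsilon')$-funnel $(\F'_i,f')$ on disjoint ground sets can be composed. For input $i$, take the pairs $PP'$ with $P\in\F_i$ and $P'\in\F'_{f(i,P)}$, with output $f'(f(i,P),P')$. These pairs form a packing, and the quantities in (F1) for the two parts add up. So the result is an $(s,s'',\varepsilon+\varepsilon')$-funnel.

We build funnels from coalescing random walks, in which walkers at the same place take the same step (see e.g.~\cite{arratia}).

\begin{lemma}\label{lem:step}
For $s\geq2$ and $0<\eta\leq1/8$, there is an $(s,s',17\eta)$-funnel with $s'\leq 3s/4$ on at most $404s^2/(\eta^4v)$ points.
\end{lemma}
\begin{proof}
Put $h=\lceil s/2\rceil$, $u=\lceil s/8\rceil$ and $s'=h+u-1$. Then $h\leq 4u$. Also $s'=1$ if $s=2$, and $s'\leq(5s+3)/8\leq3s/4$ if $s\geq3$.

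Let $T=\lceil h^2/(\eta^2v)\rceil\leq 2h^2/(\eta^2v)$ and $\Omega=\{1,\dots,T\}\times\{0,1\}$. Given maps $\chi_1,\dots,\chi_T:\Z\to\{0,1\}$ and $x\in\{0,1\}^\Omega$, consider two walkers, numbered $0$ and $1$, who start at $0$ and $h$. In step $t$, a walker at position $z$ reads the coordinate $(t,\chi_t(z))$ of $x$ and adds it to its position. Let $Z_0,Z_1$ be the final positions.

First choose all values $\chi_t(z)$ independently and uniformly, and $x$ according to $\mu$. Once the walkers meet they stay together. Until then, their distance moves by $+1$ and by $-1$ with probability $v/2$ each, and otherwise stays put. By the gambler's ruin formulas, it reaches $H=\lceil h/\eta\rceil$ before $0$ with probability $h/H\leq\eta$, and the expected time to reach $\{0,H\}$ is $h(H-h)/v\leq\eta T$. Hence $\PP(Z_0\neq Z_1)\leq2\eta$. Fix maps $\chi_t$ for which this holds when only $x$ is random. Note that $Z_0\sim\Bin(T,p)$.

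Partition $\Z$ into intervals of $u$ integers. For such an interval $I$, let $\alpha_I$ be the probability that both walkers end in $I$, and $\beta_I$ the probability that exactly one does. Then $\sum_I\beta_I\leq4\eta$. At most $4\sqrt{Tv}/u+2\leq25/\eta$ intervals come within $2\sqrt{Tv}$ of $pT$, and by Chebyshev's inequality their values $\alpha_I$ sum to at least $3/4-2\eta\geq1/2$. Those with $\alpha_I<\eta/100$ contribute less than $1/4$ to this sum, and so do those with $\beta_I>16\eta\alpha_I$. We can therefore fix $I$ with
$$\alpha_I\geq\eta/100\qquad\text{and}\qquad\beta_I\leq16\eta\alpha_I.$$

Let $V$ be the event that at least one walker ends in $I$. The coordinates read by a walker, together with their values, form a pair of length $T$. Let $\mathcal S_c$ be the family of these pairs for the runs of walker $c$ that end in $I$. It is a packing, and its cubes lie in $V$.

Lift with $R=\lceil100/\eta^2\rceil$ copies. Write each input as $i=ch+i'$, with $c\in\{0,1\}$ and $0\leq i'<h$. Let $\F_i$ consist of all lifts $\widetilde P$ of pairs $P\in\mathcal S_c$, and set
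$$f(i,\widetilde P)=i'+\big(ch+w(P)-\min I\big)\in\{0,\dots,h+u-2\}.$$
Then $i+w(\widetilde P)-f(i,\widetilde P)=\min I+w(\widetilde P)-w(P)$ depends only on the context. So Lemma~\ref{lem:lift}(i) shows that each $\F_i$ is a packing and that (F1) holds. By Lemma~\ref{lem:lift}(ii), the probability in (F2) is at least $(1-\eta)\alpha_I/(\alpha_I+\beta_I)\geq1-17\eta$. The number of points is $2TR\leq404s^2/(\eta^4v)$.
\end{proof}

The cost of a step is quadratic in $s$ and only polynomial in $1/\eta$. As $s$ shrinks geometrically, we can afford to make the losses summable.

\begin{proposition}[Rounding]\label{prop:round}
There is an absolute constant $C_0\geq1$ with the following property. For all $p,\varepsilon\in(0,1)$ and every integer $s\geq1$, there are integers $0\leq\ell\leq m\leq C_0(s-1)^2/(\varepsilon^4v)$ and numbers $\lambda_z\geq0$, $z\in\Z$, with
$$\sum_z\lambda_z\geq1-\varepsilon,\qquad\sum_z\lambda_z(z-p\ell)^2\leq mv,$$
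such that the following holds. Let $\G_t$, $t\in\Z$, be packings on a common set of $m'$ points, where every pair in $\G_t$ has length $\ell'$ and weight in $[t,t+s)$. Then there are packings $\cL_W$, $W\in\Z$, on a common set of $m+m'$ points, where every pair in $\cL_W$ has length $\ell+\ell'$ and weight exactly $W$, and
$$\mu(\cL_W)\geq\sum_z\lambda_z\,\mu(\G_{W-z}).$$
\end{proposition}
\begin{proof}
For $s=1$ take $\ell=m=0$ and $\lambda_0=1$. For $s\geq2$, apply Lemma~\ref{lem:step} repeatedly until only one output is left, using $\eta_k=\varepsilon/(34(k+1)^2)$ in step $k=0,1,\dots$. Since $17\sum_k\eta_k<\varepsilon$, composing gives an $(s,1,\varepsilon)$-funnel $\F_0,\dots,\F_{s-1}$ on
$$m\leq\sum_{k\geq0}\frac{404\,(9/16)^ks^2}{\eta_k^4v}\leq\frac{C_0(s-1)^2}{\varepsilon^4v}$$
points. Let $\ell$ be the length of its pairs. If a point is covered by $P_i\in\F_i$ for every $i$, then by (F1) the number $i+w(P_i)$ does not depend on $i$. Let $\lambda_z$ be the probability that a point is covered by every $\F_i$ and that this number is $z$. The two stated inequalities follow from (F2), and from Lemma~\ref{lem:moment} applied to $\F_0$.

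Let $\cL_W$ consist of the pairs $PQ$ of weight $W$ such that, for some $i$, we have $P\in\F_i$ and $Q\in\G_{w(Q)-i}$. By (F1), $P$ determines $i$. Suppose that $PQ,P'Q'\in\cL_W$ are compatible, with indices $i,i'$. Then $i+w(P)=i'+w(P')$, and so $w(Q)-i=w(Q')-i'$. Thus $Q$ and $Q'$ lie in the same packing, which gives $Q=Q'$, then $i=i'$, and then $P=P'$. Hence $\cL_W$ is a packing.

Finally, fix $z$ and $Q\in\G_{W-z}$, and put $i=w(Q)-(W-z)\in[0,s)$. The pairs $P\in\F_i$ of weight $z-i$ have total measure at least $\lambda_z$, and each gives a member $PQ$ of $\cL_W$. Different triples $(z,Q,P)$ give different members, so the bound on $\mu(\cL_W)$ follows.
\end{proof}

\section{The constructions}\label{sec:constr}

\subsection{Leaving out one block}\label{sub:blocks}

Thanks to Proposition~\ref{prop:round}, we only need to control weights up to a small multiple of $\sqrt{dv}$. At this resolution a block of about $d$ points has a bounded number of likely weights. This brings the problem within reach of the following theorem. Recall that a hypergraph is \emph{linear} if any two edges share at most one vertex.

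\begin{theorem}[Pippenger--Spencer~\cite{ps}, see also Kahn~\cite{kahn}]\label{thm:ps}
For all $k\geq2$ and $\varepsilon>0$ there is $\Delta_0$ such that, for $\Delta\geq\Delta_0$, the edges of every finite linear $k$-uniform hypergraph of maximum degree at most $\Delta$ can be partitioned into at most $(1+\varepsilon)\Delta$ matchings.
\end{theorem}

\begin{proposition}\label{prop:layers}
For every $\varepsilon>0$ there is $C$ such that, for all $p\in(0,1)$ and $d\geq1$, the following holds for some integers $m\leq Cd$ and $\ell\geq m-d$. There are packings $\cL_W$, $W\in\Z$, on a common set of $m$ points, where every pair in $\cL_W$ has length $\ell$ and weight $W$, and
$$\sum_W\mu(\cL_W)\geq\frac{1-\varepsilon}{\phi(d)}.$$
\end{proposition}
\begin{proof}
We may assume that $\varepsilon<1/10$, and it suffices to obtain $1-O(\varepsilon)$ in place of $1-\varepsilon$, with an absolute implied constant. We will choose constants $\delta,k,M,R$, in this order, depending only on $\varepsilon$.

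\medskip\noindent\emph{The resolution.} Put $\sigma=\sqrt{dv}$ and $u=\lceil\delta\sigma\rceil$. Let $L=1$ if $\delta\sigma\leq1$, and $L=\lceil1/\varepsilon\rceil$ otherwise. Put
$$h=u(L-1)+1,\qquad s=2h-1.$$
In both cases $h\geq(1-\varepsilon)uL$. Let $m_1$ be the number of points that Proposition~\ref{prop:round} adds for these $s$ and $\varepsilon$, and let $d'=d-m_1$. If $\delta\sigma\leq1$, then $m_1=0$. Otherwise $s-1\leq4\delta\sigma/\varepsilon$, so $m_1\leq16C_0\delta^2d/\varepsilon^6$, and also $dv>\delta^{-2}$. By~\eqref{eq:llt}, for small enough $\delta$ we have in both cases
$$d'\geq(1-\varepsilon)d,\qquad\phi(d')\leq(1+\varepsilon)\phi(d).$$

A \emph{block} is a set of $d'$ points, and the \emph{type} of a word $y$ on a block is $\lfloor|y|/u\rfloor$. Let $K$ be the set of $k=2k_0+1$ consecutive integers centered at $\lfloor pd'/u\rfloor$, and let $\tau$ be the probability that the type is not in $K$. By Chebyshev's inequality, $\tau\leq\sigma^2/(k_0u)^2\leq1/(k_0\delta)^2$. Choose $k_0\geq1$ so that this is at most $\varepsilon/(2k)$.

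Each type has probability at most $u\phi(d')$. So, conditioned on lying in $K$, the type falls in any given interval of $L$ integers with probability at most
$$\rho=\frac{Lu\phi(d')}{1-\tau}.$$
Since $ku\phi(d')\geq1-\tau\geq1/2$, we have $\rho\geq1/k$ and $\tau\leq\varepsilon Lu\phi(d')$.

\medskip\noindent\emph{Matching lines.} A \emph{line} in $K^M$ is obtained by fixing $M-1$ entries and letting the remaining one range over $K$. Its \emph{mass} is the product of the probabilities of its $M-1$ fixed types. Its \emph{class} is $\lfloor\kappa/L\rfloor$, where $\kappa$ is the sum of its fixed entries. Put $\Delta=(1+\varepsilon)\rho M$, and call a line \emph{typical} if every interval of $L$ integers contains at most $\Delta-1$ of its fixed entries.

The lines have total mass $M(1-\tau)^{M-1}$. If a line is chosen proportionally to its mass, then the number of its fixed entries in a given interval is binomial with mean at most $\rho M$. We have $\varepsilon\rho M\geq\varepsilon M/k$, and intervals meet $K$ in at most $k^2$ different non-empty sets. So by Chebyshev's inequality, for large $M$ the typical lines carry at least a $1-\varepsilon$ fraction of the mass. We also take $M\geq k\Delta_0(k,\varepsilon)$.

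The typical lines of a given class form a linear $k$-uniform hypergraph on $K^M$. Consider those that pass through a point $c$. For each of them, the entry of $c$ in its free position lies in one and the same interval of $L$ integers. Since any one of these lines is typical, there are at most $\Delta$ of them. By Theorem~\ref{thm:ps}, in each class we can select pairwise disjoint typical lines carrying at least a $1/((1+\varepsilon)\Delta)$ fraction of the mass of its typical lines.

Now take $M$ disjoint blocks. Let $\M$ consist of all pairs that leave one block unused and prescribe words on all the others, in such a way that their types form a selected line. Then
\begin{equation}\label{eq:mass}
\mu(\M)\geq\frac{(1-\varepsilon)M(1-\tau)^{M-1}}{(1+\varepsilon)\Delta}=\frac{(1-\varepsilon)(1-\tau)^M}{(1+\varepsilon)^2Lu\phi(d')}.
\end{equation}
For $Q\in\M$ whose line has sum $\kappa$, define
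$$\alpha(Q)=\big(w(Q)-u\kappa\big)+uL\lfloor\kappa/L\rfloor.$$
We claim that
\begin{equation}\label{eq:anchor}
0\leq w(Q)-\alpha(Q)<h,\qquad|\alpha(Q)-\alpha(Q')|\geq h\ \text{ for distinct compatible }Q,Q'.
\end{equation}
The first part holds because $w(Q)-\alpha(Q)=u(\kappa\bmod L)$. For the second, $Q$ and $Q'$ must leave out different blocks, so together they prescribe all $M$ blocks. Their lines are distinct and meet in $K^M$, and hence have different classes. Moreover, $w(Q)-u\kappa$ is the sum of the remainders modulo $u$ of the weights of the prescribed words. The two pairs share all but one of their words, so these sums differ by at most $u-1$. Thus $|\alpha(Q)-\alpha(Q')|\geq uL-(u-1)=h$.

\medskip\noindent\emph{Lifting and rounding.} The factor $(1-\tau)^M$ in~\eqref{eq:mass} may be tiny, and we remove it by lifting. Let $V$ be the union of the cubes of $\M$ and of the event that all $M$ types lie in $K$. Then
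$$2^{-M}\leq\mu(V)\leq(1-\tau)^M+\tau\mu(\M),$$
so~\eqref{eq:mass} gives $\mu(V)/\mu(\M)\leq(1+O(\varepsilon))Lu\phi(d')$. Let $\widetilde\M$ be the family of all lifts of members of $\M$, with $R=\lceil2^M/\varepsilon\rceil$ copies. For a lift $\widetilde Q$ of $Q$, put $\alpha(\widetilde Q)=\alpha(Q)+w(\widetilde Q)-w(Q)$. By Lemma~\ref{lem:lift}, the family $\widetilde\M$ satisfies~\eqref{eq:anchor} as well, and
$$\mu(\widetilde\M)\geq\frac{1-O(\varepsilon)}{Lu\phi(d')}.$$

Let $\G_t=\{Q\in\widetilde\M:t\leq\alpha(Q)<t+h\}$. By~\eqref{eq:anchor}, this is a packing with weights in $[t,t+s)$. Every member of $\widetilde\M$ lies in $h$ of these packings, so Proposition~\ref{prop:round} gives packings $\cL_W$ with
$$\sum_W\mu(\cL_W)\geq(1-\varepsilon)\sum_t\mu(\G_t)=(1-\varepsilon)h\,\mu(\widetilde\M)\geq\frac{1-O(\varepsilon)}{\phi(d)}.$$
The ground set has $RMd'+m_1\leq RMd$ points, and each pair leaves at most $d'+m_1=d$ of them unused.
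\end{proof}

\subsection{The counting bound is asymptotically exact}\label{sub:main}

It remains to merge the packings $\cL_W$ into one, by padding all their pairs to the same weight.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $n=a+b$. As $a$ is a mode of $\Bin(n,p)$, we have $\phi(n)=\binom nap^aq^b$. The middle inequality of the theorem is~\eqref{eq:level}. For the last one, let $j$ be a mode of $\Bin(d,p)$. Then
$$\frac{\binom{n+d}{a+j}}{\binom dj}=\frac{\PP(\Bin(n+d,p)=a+j)}{\phi(d)\,p^aq^b}\leq\frac{\phi(n)}{\phi(d)\,p^aq^b}=\frac1{\phi(d)}\binom na.$$

For the lower bound we may assume that $a\leq b$ and $d\geq1$, and it again suffices to obtain $1-O(\varepsilon)$. Take $C,m,\ell$ and $\cL_W$ from Proposition~\ref{prop:layers}, and put $\sigma=\sqrt{dv}$. We will choose $\theta$ last, and in particular so that $\ell\leq C\theta n\leq n/2$.

Add $n-\ell$ new points, and extend every pair in $\cL_W$ by every word of weight $a-W$ on these points. This gives a family $\F$ of $(a,b)$-pairs on $n+m-\ell\leq n+d$ points. Two compatible members have the same word on the new points, so they come from the same $\cL_W$ and are equal. Thus $\F$ is a packing, and
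\begin{equation}\label{eq:pad}
\mu(\F)=\sum_W\mu(\cL_W)\,\PP\big(\Bin(n-\ell,p)=a-W\big).
\end{equation}

Call an integer $W\geq0$ \emph{central} if $|W-p\ell|\leq D\sigma$, where $D\geq1$. By Lemma~\ref{lem:moment} we have $\mu(\cL_W)(W-p\ell)^2\leq C\sigma^2$. So the packings with non-central $W$ have total measure at most
$$2C\sigma^2\Big(\frac1{(D\sigma)^2}+\frac1{D\sigma}\Big)\leq\frac{2C(1+\sigma)}D.$$
By~\eqref{eq:phi}, we can choose $D=D(\varepsilon)$ so that this is at most $\varepsilon/\phi(d)$.

We claim that if $\theta$ is small enough, then for central $W$ the probability in~\eqref{eq:pad} is at least $(1-\varepsilon)\phi(n)$. We have $|(a-W)-p(n-\ell)|\leq D\sqrt{\theta nv}$ and $\ell\leq C\theta n$. So the claim follows from~\eqref{eq:llt} when $nv$ exceeds a suitable constant $B=B(\varepsilon)$. If $nv\leq B$, then $a\leq2B$, and
$$W\leq p\ell+D\sigma\leq2BC\theta+D\sqrt{\theta B}<1.$$
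Hence $W=0$, and the probability divided by $\phi(n)$ is
$$q^{-\ell}\binom{n-\ell}a\Big/\binom na\geq\prod_{i=0}^{a-1}\Big(1-\frac\ell{n-i}\Big)\geq(1-2C\theta)^{2B}\geq1-\varepsilon.$$
This proves the claim. Therefore $\mu(\F)\geq(1-3\varepsilon)\phi(n)/\phi(d)$, and dividing by $p^aq^b$ finishes the proof.
\end{proof}

We also obtain the order of magnitude for every ground set.

\begin{corollary}\label{cor:order}
For all $a,b\geq1$ and $d\geq0$ we have, with absolute constants,
$$g_d(a,b)=\Theta\left(\binom{a+b}a\sqrt{1+\frac{ab\cdot\min(d,a+b)}{(a+b)^2}}\right).$$
In particular, $g(a,b)$ is at least a positive constant times the right-hand side of~\eqref{eq:tuza}.
\end{corollary}
\begin{proof}
Let $n=a+b$, and take $\theta\leq1/2$ from Theorem~\ref{thm:main} for $\varepsilon=1/2$. For $d\leq\theta n$, use the theorem and~\eqref{eq:phi}. For larger $d$, the theorem and~\eqref{eq:tuza} give
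$$\frac1{2\phi(\lfloor\theta n\rfloor)}\binom na\leq g_d(a,b)\leq\frac1{\phi(n)}\binom na,$$
and both sides have order $\binom na\sqrt{1+nv}$.
\end{proof}

\subsection{Scaling up a single example}\label{sub:limit}

To prove Theorem~\ref{thm:limit}, we show that one good system with large parameters gives almost equally good systems for all much larger parameters. We replace each of its points by a gambler's ruin game. The stakes are set so that every pair breaks even, and rounding removes the remaining error.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $r(a,b)=g(a,b)a^ab^b/(a+b)^{a+b}$, and let $\gamma$ be its upper limit as $\min(a,b)\to\infty$. By~\eqref{eq:tuza} and Corollary~\ref{cor:order}, $0<\gamma\leq1$. Fix $0<\varepsilon<1/25$ and put $\zeta=\varepsilon^8/C_0$. Choose $a_0\leq b_0$ with $r(a_0,b_0)\geq\gamma-\varepsilon$ and with $a_0$ sufficiently large in terms of $\varepsilon$. Fix a largest packing $\mathcal P$ of $(a_0,b_0)$-pairs, and write $n_0=a_0+b_0$, $p_0=a_0/n_0$, $q_0=1-p_0$ and $v_0=p_0q_0$.

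Now let $a\leq b$ with $a\to\infty$, and put $n=a+b$ and $p=a/n$. Note that $nv\geq a/2\to\infty$. We will show that $r(a,b)\geq\gamma-O(\varepsilon)$ for large $a$. All implied constants below are absolute.

Take $\ell,m,\lambda_z$ from Proposition~\ref{prop:round} for $s=\lceil3\sqrt{\zeta nv/\varepsilon}\,\rceil$. Then $\ell\leq m\leq9\varepsilon^3n$. Put $n'=n-\ell$, and define $U>0$ by
$$n_0v_0U^2=(n'-\zeta n/2)v.$$
Thus $nv/2\leq n_0v_0U^2\leq nv$ and $U\to\infty$.

For an integer $t$, put $y=t+s/2-pn'$. If $y^2>\varepsilon nv$, let $\G_t$ be empty. Otherwise we will construct a packing $\G_t$ with lengths $n'$, weights in $[t,t+s)$ and measure at least $\gamma-O(\varepsilon)$. Put
$$p_1=p_0-\frac y{n_0U},\qquad q_1=1-p_1.$$
Since $|p_1-p_0|\leq\sqrt{2n_0v_0}/n_0\leq p_0\sqrt{2/a_0}$, both $p_1/p_0$ and $q_1/q_0$ are $1+O(a_0^{-1/2})$.

\medskip\noindent\emph{One game.} Read independent bits $x_1,x_2,\dots$, each equal to $1$ with probability $p$, until the first time $T$ at which $S_T=\sum_{i\leq T}(x_i-p)$ leaves the interval $(-p_1U,q_1U)$. Call the word $x_1\dots x_T$ a \emph{win} if the walk leaves at the top, and a \emph{loss} otherwise. The overshoot is at most $1$, so optional stopping gives
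$$\PP(\text{win})=p_1+O(1/U),\qquad v\,\EE T=\EE S_T^2=p_1q_1U^2+O(U).$$
From any position in the interval, the expected remaining time is at most $(U+1)^2/v$. Hence
$$\EE T^2\leq2\sum_{i\geq0}\EE(T-i)^+\leq2\,\EE T\cdot(U+1)^2/v.$$

\medskip\noindent\emph{Substitution.} Replace every point of the ground set of $\mathcal P$ by its own sequence of coordinates. Replace $(A,B)\in\mathcal P$ by all pairs that prescribe a win on each sequence in $A$ and a loss on each sequence in $B$. No finished game is a proper prefix of another, so these pairs are pairwise incompatible. Their total measure is $|\mathcal P|p_1^{a_0}q_1^{b_0}+o(1)$, uniformly in $t$. Using $\log x\leq x-1$, we get
$$\log\frac{p_0^{a_0}q_0^{b_0}}{p_1^{a_0}q_1^{b_0}}\leq\frac{n_0(p_0-p_1)^2}{p_1q_1}=\frac{y^2}{n_0U^2p_1q_1}\leq\frac{4y^2}{nv}\leq4\varepsilon.$$
So the total measure is at least $\gamma-O(\varepsilon)$. For each new pair $Q$, the number $w(Q)-p\ell(Q)$ is within $n_0$ of $a_0q_1U-b_0p_1U=y$.

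Choose one of these pairs proportionally to its measure. Its length is a sum of $n_0$ independent variables, of which $a_0$ are distributed as $T$ given a win, and $b_0$ as $T$ given a loss. For large $a$, both $a_0/\PP(\text{win})$ and $b_0/\PP(\text{loss})$ are $(1+O(a_0^{-1/2}))n_0$. The length therefore has mean
$$\big(1+O(a_0^{-1/2})\big)n_0\,\EE T=\big(1+O(a_0^{-1/2})\big)(n'-\zeta n/2)$$
and variance $O(n_0\,\EE T^2)=O(n^2/a_0)$. As $a_0$ is large, Chebyshev's inequality shows that the length lies in $[n'-\zeta n,n']$ with probability at least $1-\varepsilon$. Discard all other pairs. From now on, only the first $n$ coordinates of each sequence are needed.

Extend each remaining $Q$ to length $n'$, using the first $n'-\ell(Q)\leq\zeta n$ coordinates of one further sequence. On these coordinates we allow every word whose weight is within $\sqrt{\zeta nv/\varepsilon}\leq s/3$ of its mean. This keeps at least a $1-\varepsilon$ fraction of the measure. The resulting weights are within $n_0+s/3$ of $pn'+y=t+s/2$, so for large $a$ they lie in $[t,t+s)$. This is the packing $\G_t$, and its ground set does not depend on $t$.

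\medskip\noindent\emph{Rounding.} Proposition~\ref{prop:round} now gives a packing $\cL_a$ of $(a,b)$-pairs with $\mu(\cL_a)\geq\sum_z\lambda_z\mu(\G_{a-z})$. Since $mv\leq9\varepsilon^3nv$, the numbers $\lambda_z$ with $|z-p\ell|\leq3\varepsilon\sqrt{nv}$ sum to at least $1-2\varepsilon$. For these $z$ and $t=a-z$ we have
$$|y|=|p\ell-z+s/2|\leq4\varepsilon\sqrt{nv}\leq\sqrt{\varepsilon nv}.$$
Hence $r(a,b)\geq\mu(\cL_a)\geq\gamma-O(\varepsilon)$ for all sufficiently large $a$. As $\varepsilon$ was arbitrary, $r(a,b)\to\gamma$.
\end{proof}

\section{Concluding remarks}

Theorem~\ref{thm:main} cannot be extended to all $d$. If $a=1$, then the singletons $A_i$ are distinct and each $B_j$ contains at most $b$ of them, so $g(1,b)\leq2b+1$. On the other hand, for $d=\kappa b$ the right-hand side of~\eqref{eq:level} is at least
$$b\cdot\min_{j\geq0}\frac{(1+\kappa)^{j+1}}{(j+1)\kappa^j},$$
and this minimum exceeds $2$ for every fixed $\kappa>1$. We do not know what happens between $d=o(a+b)$ and $d=a+b$.

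\begin{problem}\label{prob:range}
Is~\eqref{eq:level} asymptotically exact for all $d\leq a+b$, as $\min(a,b)\to\infty$?
\end{problem}

A positive answer would give $\gamma\geq1/\sqrt2$. Our argument gives only a very small lower bound on $\gamma$, and we have no upper bound better than Tuza's.

\begin{problem}
Determine $\gamma$. In particular, is $g(a,a)=(1-o(1))4^a$?
\end{problem}

\end{document}
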